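# Polynomial-time approximation of generalized semi-infinite programs with coupling equality constraints under bounded treewidth and few stationary points

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization algorithms for generalized semi-infinite programs with coupling equality constraints can need exponentially many iterations, even on very sparse problems. We give a global algorithm whose running time is polynomial in the problem size, the inverse tolerance, and the Lipschitz and conditioning constants of the data. It needs three hypotheses: i) bounded treewidth, ii) uniformly full rank of the coupling equality constraints near violating points, which lie in the interior of the host set, and iii) a Hölder error bound, with fixed exponent, that places the violating approximate stationary points of the lower level near a bounded number of points. Both levels may be nonconvex and of arbitrary dimension. The equality constraints may be underdetermined or have several solutions, and stationary points may bifurcate. The main idea is to replace the semi-infinite constraint by the condition that certain counts of lower-level grid simplices are odd. For square systems with at most $D$ solutions and treewidth $w$, the exponent of the running time is $O(Dw)$, which is optimal under the exponential time hypothesis. If either $D$ or $w$ is unrestricted, the problem is NP-hard. Under the same hypotheses, the algorithm approximates the robustness margin of a power grid of bounded degree for the exact AC equations. The exponents are large, and the results are theoretical.

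**Keywords** Generalized Semi-Infinite Programming · Equality Constraints · Global Optimization · Treewidth · Topological Degree

## 1 Introduction

We study the generalized semi-infinite program

$$
\inf_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y(x), \tag{GSIP}
$$

whose index set is described by coupling inequality and equality constraints,

$$
\mathcal Y(x):=\{y\in\bar{\mathcal Y}\mid h^{ineq}(x,y)\le 0,\ h(x,y)=0\}.
$$

The host sets are $\bar{\mathcal Y}=[-1,1]^{n_y}$ and $\mathcal X=\prod_{i=1}^{n_x}\mathcal X_i$. Each $\mathcal X_i\subseteq[-1,1]$ is a closed interval with rational endpoints or a finite list of rationals. The objective is a sum $f=\sum_i f_i$. We write

$$
G_0:=g,\qquad G_j:=-h_j^{ineq}\ \ (j\ge1),\qquad G:=\min_j G_j,
$$

and call the scalar functions $f_i$, $G_j$ and $h_i$ the *terms* of the problem.

A *tree decomposition* is a tree whose nodes carry sets of variables, called bags. The variables of each term must lie in a common bag, and the bags containing any given variable must form a subtree. The *width* is the largest bag size minus one.

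**Assumption 1** A tree decomposition of width at most $w$, where $w\ge1$, is given. The number $N$ bounds the number of variables, the number of terms, and the encoding lengths of $\mathcal X$ and of the decomposition. Every term is $L$-Lipschitz and bounded by $L$ in absolute value. The gradients of $G_j$ and $h_i$ with respect to $y$ exist and are $L$-Lipschitz in $y$. The terms and these gradients can be evaluated at rational points to accuracy $\eta$ in time polynomial in $N$, $1/\eta$ and the length of the argument.

We measure constraint violation by

$$
\varphi(x):=\max\{G(x,y)\mid y\in\bar{\mathcal Y},\ h(x,y)=0\},\qquad \max\emptyset:=-\infty .
$$

Feasible points satisfy $\varphi\le0$, and points with $\varphi<0$ are feasible. Thus $\underline f:=\inf\{f(x)\mid \varphi(x)\le0\}$ is at most the infimum of (GSIP). Fix a tolerance $\varepsilon$ with $1/\varepsilon\in\mathbb N$. An *$\varepsilon$-solution* is either a point $\hat x\in\mathcal X$ with

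$$
\varphi(\hat x)\le\varepsilon\quad\text{and}\quad f(\hat x)\le\underline f+\varepsilon,
$$

or the correct assertion that $\varphi>0$ on $\mathcal X$. The equality constraints in the definition of $\varphi$ are not relaxed.

Applications and methods are surveyed in [2]. A convex lower level can be replaced by its optimality conditions [3]. For nonconvex lower levels, most global methods descend from the adaptive discretization of Blankenship and Falk [4, 5]. Coupling equality constraints were first admitted when they determine some lower-level variables uniquely [6, 7]. Zingler, Lipow and Mitsos [1] replaced uniqueness by local stability of the solution set. They applied their method to the robustness of a five-bus power grid and identified scalability as the main remaining obstacle.

In this work, we determine conditions under which this obstacle disappears in the sense of complexity theory. Suppose that the equality constraints have uniformly full rank near violating points (Assumption 2). Suppose also that the violating approximate stationary points of the lower level cluster around at most $D$ points, with a Hölder error bound of exponent $\alpha$ (Assumption 3). For fixed $w$, $D$ and $\alpha$, we compute an $\varepsilon$-solution in time polynomial in $N$, $L$, $1/\varepsilon$ and the two conditioning constants (Theorem 1). To our knowledge, no polynomial bound was previously available for a comparable class, in which both levels have unbounded dimension and the lower level has several local solutions. For square systems, we obtain the exponent $O(Dw)$ (Theorem 2) and prove it optimal under the exponential time hypothesis (Theorem 3).

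Section 2 discusses existing approaches and the earlier ideas that we use. Section 3 develops the algorithm. Section 4 specializes it to square systems, convex lower levels and power flow. Section 5 contains the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_r(u)$ for the closed ball of radius $r$ around $u$, and $D_2h$ for the Jacobian with respect to $y$. The Brouwer degree is denoted by $\deg$, and $a_+:=\max\{a,0\}$.

## 2 Existing algorithms for GSIP and for sparse problems

### 2.1 Discretization with coupling equality constraints

In [1], each iterate $x^d$ yields a violating point $y^d$. The next upper-level problem requires a non-violating solution of the equality constraints near $y^d$, unless $x$ has left a validity region around $x^d$. The permitted distance from $y^d$ comes from a Lipschitz constant or from a Kantorovich-type theorem. These cuts do not benefit from sparsity.

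**Example 1** Let $\mathcal X=[-1,1]^{n_x}$ and $g=y_0$, with the equality constraints

$$
y_0^2-\tfrac14=0,\qquad y_1-\tfrac12x_1=0,\qquad y_i-\tfrac14x_i=0\quad(2\le i\le n_x).
$$

The width is one, there are two solutions, and every $x$ is infeasible. Let $\Delta$ consist of the last $n_x-1$ entries of $x-x^d$, and suppose $\|\Delta\|\ge3$.

Every valid Euclidean Lipschitz constant of the solution set is at least $1/2$. The non-violating solution at $x$ lies within $\|x-x^d\|/2$ of $y^d$, so the Lipschitz-based cut does not remove $x$. The Kantorovich-type cuts of [1, Section 4.2] apply here only where $\|h(x,y^d)\|\le1/2$, so they do not remove $x$ either. Balls of radius $3$ have volume bounded independently of the dimension. Hence $\Omega(2^{n_x})$ cuts are needed to cover $\mathcal X$.

### 2.2 Algorithms for bounded treewidth

Bienstock and Muñoz [8] approximate single-level polynomial programs of bounded treewidth, including AC optimal power flow, in polynomial time. Treewidth has also been studied for box-constrained quadratic programs [9] and for quantifier elimination [10]. Quantified constraints with bounded treewidth and bounded alternation are tractable over a fixed finite domain [11], but hard when the domain is part of the input [12].

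The latter case is the relevant one here, because the grid must be refined as the problem grows. A direct dynamic program would record which *set* of lower-level grid values on a bag can be extended into a subtree, and there are exponentially many such sets. Embedding stationarity conditions does not help, since the upper level could select a harmless stationary point.

We count stationary points instead. The model for this is finitely ambiguous automata, whose equivalence problem is solved in polynomial time by counting runs [13, 14]. Cancellation modulo two on tree decompositions comes from [15], and the pruning of partial solutions by linear algebra from [16]. These techniques do not apply directly, because one stationary point produces an uncontrolled number of approximately stationary grid points. We control the parity of a related number by combining a sign formula for the degree, in the tradition of [17, 18], with a quantitative version of an argument of Amann [19].

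## 3 Handling coupling equality constraints by counting stationary points

The first structural assumption is a quantitative form of the full-rank condition and the redundancy of the host set used in [1, Section 4].

**Assumption 2** There is $\mu>0$ such that all $(x,y)\in\mathcal X\times\bar{\mathcal Y}$ with $G(x,y)\ge0$ and $\|h(x,y)\|_\infty\le\mu$ satisfy

$$
\mathcal B_\mu(y)\subseteq\bar{\mathcal Y}\qquad\text{and}\qquad \|D_2h(x,y)^T\lambda\|\ge\mu\|\lambda\|\quad\forall\lambda .
$$

We use the lower-level problem

$$
\max_{y\in\bar{\mathcal Y}}\ G(x,y)-\tfrac\theta2\|y\|^2\quad\text{s.t.}\quad h(x,y)=0, \tag{LLP}
$$

where $\theta\in\{0,\varepsilon/(2n_y)\}$ is chosen once. A positive $\theta$ breaks ties and changes the objective by at most $\varepsilon/4$.

A point $y\in\bar{\mathcal Y}$ is *$\delta$-stationary for $x$* if $G(x,y)\ge0$, $\|h(x,y)\|_\infty\le\delta$, and there are multipliers $\lambda$ and $\nu\ge0$ with $\sum_j\nu_j=1$ such that

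$$
\Big\|\sum_j\nu_j\nabla_yG_j-\theta y+D_2h^T\lambda\Big\|\le\delta,\qquad \nu_j=0\ \text{ whenever }\ G_j>G+\delta .
$$

**Assumption 3** There are $D\in\mathbb N$, $\alpha\in(0,1]$ and $\kappa>0$ with the following property. For each $x\in\mathcal X$, there is a nonempty set $\mathcal Z(x)$ of at most $D$ points such that, for all $\delta\in(0,1]$, every $\delta$-stationary point $y$ satisfies

$$
\operatorname{dist}(y,\mathcal Z(x))\le\kappa\delta^\alpha .
$$

The sets $\mathcal Z(x)$ need not be known or depend continuously on $x$. Stationary points with $G<0$ are not restricted. Exponents $\alpha<1$ allow stationary points to merge and vanish. For instance, if a monic polynomial of degree $D$ satisfies $|p(y)|\le\delta$ at a real $y$, then $y$ is within $\delta^{1/D}$ of the real part of a root, whatever the coefficients.

We collect all magnitudes in

$$
\Lambda_0:=\lceil\max\{10,N,L,1/\mu,1/\varepsilon\}\rceil,\qquad \Lambda:=\max\{\Lambda_0,\lceil\kappa\rceil\}.
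$$

The assumptions remain true with $L=1/\mu=\kappa=\Lambda$, and we use these values throughout this section.

The algorithm works with $k$ length scales, where $k=D$ unless stated otherwise. Put $\beta:=\lceil2/\alpha\rceil$, $b:=(\beta+1)(\beta+2)$, and

$$
r_l:=\Lambda^{-(\beta+8)b^l},\qquad s_l:=r_l^{b/2}=\sqrt{r_{l+1}},\qquad \tau:=r_k^\beta,\qquad \eta:=\tau^3. \tag{1}
$$

For $0\le l<k$, these numbers satisfy

$$
r_l\le\Lambda^{-10},\qquad s_l\le r_l^6,\qquad \tau\le s_l^{2\beta},\qquad \Lambda\tau^\alpha\le s_l. \tag{2}
$$

Assumptions 1 and 2 are in force for the rest of this section. Assumption 3 is stated where it is needed.

### 3.1 Merit function

We first convert approximate solutions of the equality constraints into exact ones.

**Lemma 1** *If $G(x,y)\ge0$ and $\|h(x,y)\|_\infty\le\delta\le\Lambda^{-5}$, then there is $y'\in\bar{\mathcal Y}$ with $h(x,y')=0$ and $\|y'-y\|\le\Lambda^2\delta$. The same holds with $\Lambda_0$ in place of $\Lambda$.*

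*Proof* We use a theorem of Polyak and Tremba [20], restated in [1, Theorem 2]. Let a map $H$ have a $K$-Lipschitz Jacobian on $\mathcal B_{\mu/(2K)}(y)$, and let $\|DH(y)^T\lambda\|\ge\mu\|\lambda\|$ for all $\lambda$. If $\|H(y)\|<\mu^2/(4K)$, then $H$ has a zero within $2\|H(y)\|/\mu$ of $y$. Apply this to $H=h(x,\cdot)$ with $\mu=1/\Lambda$, $K=\Lambda^{3/2}$ and $\|H(y)\|\le\Lambda^{1/2}\delta$. The constant $\kappa$ plays no role. □

Let $n:=n_y+1\le\Lambda$ and $u=(y,t)\in\mathcal U:=\bar{\mathcal Y}\times[0,\Lambda+1]$. Let $\psi$ be the Huber function, equal to $a^2/(2\tau)$ for $|a|\le\tau$ and to $|a|-\tau/2$ otherwise. For fixed $x$, define

$$
\Phi(u):=-t+\frac\theta2\sum_iy_i^2+2\sum_j\psi\big((t-G_j(x,y))_+\big)+\Lambda^4\sum_i\psi(h_i(x,y)). \tag{3}
$$

There are at most $\Lambda$ penalty summands. In each, the outer function is convex and $\Lambda^4$-Lipschitz, with a $(\Lambda^4/\tau)$-Lipschitz derivative. The inner function has a $\Lambda$-Lipschitz gradient of norm at most $2\Lambda$. Consequently,

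$$
\Phi+\tfrac12\Lambda^6\|\cdot\|^2\ \text{ is convex},\qquad \nabla\Phi\ \text{ is }(\Lambda^8/\tau)\text{-Lipschitz}. \tag{4}
$$

It is essential below that the first constant does not depend on $\tau$.

**Lemma 2** *Let $G(x,y)\ge0$, $\|h(x,y)\|_\infty\le1/\Lambda$ and $\delta\in[\tau,1]$. If $\|\nabla\Phi(y,t)\|\le\delta/(2\Lambda)$, then $|t-G(x,y)|<\tau$, $\|h(x,y)\|_\infty<\tau$, and $y$ is $\delta$-stationary.*

*Proof* Put $\gamma:=\delta/(2\Lambda)$, $\nu_j':=2\psi'((t-G_j)_+)$ and $\lambda_i':=\Lambda^4\psi'(h_i)$. The $t$-component of the gradient gives $|\sum_j\nu_j'-1|\le\gamma$. Hence all $\nu'_j$ are less than $2$ and one is positive, so $G<t<G+\tau$. Moreover, $\nu'_j>0$ implies $G_j<t<G+\tau$.

The $y$-component gives

$$
\Big\|\theta y-\sum_j\nu'_j\nabla_yG_j+D_2h^T\lambda'\Big\|\le\gamma .
$$

Thus $\|D_2h^T\lambda'\|\le3\Lambda$, and Assumption 2 yields $\|\lambda'\|\le3\Lambda^2<\Lambda^4$. It follows that $|h_i|<\tau$ for all $i$. The multipliers $\nu:=\nu'/\sum_j\nu'_j$ and $\lambda:=-\lambda'$ have residual at most $\gamma+\Lambda\gamma\le\delta$. □

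The next lemma shows that the cluster of critical points around a global lower-level solution has degree one, even if the cluster is degenerate.

**Lemma 3** *Let Assumption 3 hold and let $\varphi(x)>\varepsilon$. Let $y^*$ be a global solution of (LLP), and put $u^*:=(y^*,G(x,y^*))$. Call $l$ a gap if no point of $\mathcal Z(x)$ has distance in $(r_{l+1},r_l]$ from $y^*$. Then one of $0,\dots,D-1$ is a gap. For every gap $l<k$, the following hold with $R:=r_l$ and $s:=s_l$.*

*(a) The ball $\mathcal B_R(u^*)$ lies in the interior of $\mathcal U$. On it, $G\ge\varepsilon/2$ and $\|h\|_\infty\le\Lambda^{-5}$.*

*(b) If $s\le\|u-u^*\|\le R/2$, then $\|\nabla\Phi(u)\|\ge\|u-u^*\|^\beta$.*

*(c) We have $\deg(\nabla\Phi,\mathcal Q,0)=1$ for every box $\mathcal Q\subseteq\mathcal B_{R/2}(u^*)$ whose interior contains $\mathcal B_s(u^*)$.*

*Proof* We have $G(x,y^*)\ge\varphi(x)-\varepsilon/4>3\varepsilon/4$. By Assumption 2, the point $y^*$ is interior and $D_2h(x,y^*)$ has full row rank. The multiplier rule shows that $y^*$ is $\delta$-stationary for every $\delta>0$, so $y^*\in\mathcal Z(x)$. The other points of $\mathcal Z(x)$ occupy at most $D-1$ of the disjoint intervals $(r_{l+1},r_l]$, which gives a gap. Claim (a) follows from Assumption 2, the Lipschitz bounds and $R\le\Lambda^{-10}$.

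For (b), write $d:=\|u-u^*\|$ and suppose that $\|\nabla\Phi(u)\|<d^\beta$. Apply Lemma 2 with $\delta=2\Lambda d^\beta$. Since $\alpha\beta\ge2$, there is $z\in\mathcal Z(x)$ with $\|y-z\|\le2\Lambda^2d^2$. Then $\|z-y^*\|\le2d\le R$, so the gap gives $\|z-y^*\|\le s^2\le d^2$. Hence $\|y-y^*\|\le3\Lambda^2d^2$. Using $|t-G(x,y)|<\tau$, we obtain the contradiction

$$
d\le(1+\Lambda)\|y-y^*\|+\tau\le\Lambda^4d^2<d .
$$

We prove (c) in three steps.

*Step 1: $u^*$ is almost a minimizer.* The optimal value of (LLP) is $-\Phi(u^*)$, and its objective is $2\Lambda$-Lipschitz. For $u\in\mathcal B_R(u^*)$, Lemma 1 therefore gives

$$
G(x,y)-\tfrac\theta2\|y\|^2\le-\Phi(u^*)+2\Lambda^3\|h(x,y)\|_\infty .
$$

Also, $-t+2\sum_j(t-G_j)_+\ge-G$ and $\psi(a)\ge|a|-\tau/2$. Together, these inequalities give $\Phi(u)\ge\Phi(u^*)-\Lambda^5\tau$. Subtract a constant so that the minimum of $\Phi$ on $\mathcal B_{R/2}(u^*)$ is zero. Then $\Phi(u^*)\le\Lambda^5\tau$.

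By (b), every critical point $u\in\mathcal B_{R/2}(u^*)$ lies within $s$ of $u^*$. By (4), it satisfies

$$
\Phi(u)\le\Phi(u^*)+\tfrac12\Lambda^6s^2<s. \tag{5}
$$

*Step 2: a convex set between two sublevel sets.* Let $2s\le d=\|u-u^*\|\le R/4$. Follow the negative gradient from $u$ at unit speed for time $d/2$. The curve stays at a distance between $d/2$ and $3d/2$ from $u^*$, so (b) gives

$$
\Phi(u)\ge(d/2)^{\beta+1}. \tag{6}
$$

Put $c:=\tfrac12(R/8)^{\beta+1}$ and $\rho:=2s^{1/(\beta+1)}=2R^{(\beta+2)/2}$, and define

$$
\begin{aligned}
\mathcal V&:=\{u\in\mathcal B_{R/4}(u^*)\mid\Phi(u)<c\},\\
\mathcal C&:=\{u\in\mathcal B_{R/4}(u^*)\mid\Phi(u)+\tfrac12\Lambda^6\|u-u^*\|^2\le s+\tfrac12\Lambda^6\rho^2\}.
\end{aligned}
$$

By (6), we have $\Phi\ge2c$ on the boundary of $\mathcal B_{R/4}(u^*)$. Thus $\mathcal V$ is open and $\Phi=c$ on $\partial\mathcal V$.

The set $\mathcal C$ is convex by (4). By (6), every $u\in\mathcal B_{R/4}(u^*)$ with $\Phi(u)\le s$ is within $\rho$ of $u^*$ and hence belongs to $\mathcal C$. In particular, $u^*\in\mathcal C$. Finally, $\mathcal C\subseteq\mathcal V$, because $R\le\Lambda^{-\beta-8}$ implies

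$$
s+\tfrac12\Lambda^6\rho^2\le3\Lambda^6R^{\beta+2}<c .
$$

*Step 3: the degree.* This step follows [19]. The flow $\Theta_\sigma$ of $-\nabla\Phi$ preserves $\bar{\mathcal V}$. By (5), the gradient is bounded away from zero on $\{u\in\bar{\mathcal V}\mid\Phi(u)\ge s\}$. Hence $\Theta_T(\bar{\mathcal V})\subseteq\mathcal C$ for some $T>0$.

The maps $(\mathrm{id}-\Theta_\sigma)/\sigma$, $0<\sigma\le T$, extend to a homotopy that starts at $\nabla\Phi$. They have no zeros on $\partial\mathcal V$, since $\Phi$ strictly decreases along trajectories starting there. The straight-line homotopy from $\mathrm{id}-\Theta_T$ to $\mathrm{id}-u^*$ has no zeros on $\partial\mathcal V$ either, since $\mathcal C$ is convex and disjoint from $\partial\mathcal V$. Thus $\deg(\nabla\Phi,\mathcal V,0)=1$. Both $\mathcal V$ and the interior of $\mathcal Q$ contain all critical points in $\mathcal B_{R/2}(u^*)$, so (c) follows by excision. □

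### 3.2 Lower-bounding problem

Subdivide $\mathcal U$ into cubes of side $\eta$ and use the standard triangulation of each cube. An $n$-simplex is specified by its *base vertex* $v_0$ and a permutation $\pi$ of $\{1,\dots,n\}$. Its vertices are

$$
v_i=v_0+\eta\sum_{j:\ \pi(j)\le i}e_j,\qquad i=0,\dots,n. \tag{7}
$$

Given a map $F$ from the vertices to $(\mathbb R\setminus\{0\})^n$, call the simplex *alternating* if

$$
F_i(v_{i-1})\,F_i(v_i)<0\qquad\text{for }i=1,\dots,n. \tag{8}
$$

The following is a cup-product version of the classical sign formulas for the degree.

**Lemma 4** *Extend $F$ affinely to each simplex, and let $\mathcal Q$ be a box made of grid cubes. Suppose that on each simplex in $\partial\mathcal Q$ some component of $F$ has constant sign. Then the number of alternating simplices in $\mathcal Q$ is congruent to $\deg(F,\mathcal Q,0)$ modulo two.*

*Proof* Use coefficients in $\mathbb F_2$. Let $\mathcal A_i$ be the subcomplex of simplices on which $F_i$ has constant sign. Under $F_i$, the generator of $H^1(\mathbb R,\mathbb R\setminus\{0\})$ pulls back to a class in $H^1(\mathcal Q,\mathcal A_i)$. This class is represented by the cocycle $\omega_i$ that equals one exactly on the edges where $F_i$ changes sign.

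The product of the $n$ generators generates $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$, and $\partial\mathcal Q\subseteq\bigcup_i\mathcal A_i$. The degree modulo two is therefore the value of $\omega_1\smile\dots\smile\omega_n$ on the sum of all $n$-simplices of $\mathcal Q$. With the vertices ordered componentwise, its value on (7) is $\prod_i\omega_i([v_{i-1},v_i])$. This is the indicator of (8). □

We choose $F$ as a rounded gradient. At a vertex, approximate the $i$-th partial derivative of each summand of (3) that involves $u_i$ by a multiple of $\eta$, with error at most $\eta$. Use a deterministic routine that reads only the variables of that summand. Let $F_i$ be the sum of these numbers plus $\eta/2$, so that $F_i\ne0$.

By (4), for each vertex $v$ and each point $u$ of a common simplex,

$$
|F_i(v)-\partial_i\Phi(u)|\le2\Lambda\eta+\Lambda^8\sqrt n\,\eta/\tau\le\Lambda^9\tau^2 .
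$$

Since $\sqrt n\,\Lambda^9\tau^2\le\tau/(2\Lambda)$, we obtain two properties.

**P.1** $\|F-\nabla\Phi\|\le\tau/(2\Lambda)$ on $\mathcal U$.

**P.2** If no component of $F$ has constant sign on a simplex, then $\|\nabla\Phi\|\le\tau/(2\Lambda)$ on that simplex.

A *witness* for $x$ is an alternating simplex whose base vertex passes the tests

$$
\hat G_j\ge\varepsilon/3\quad\forall j,\qquad |\hat h_i|\le1/(2\Lambda)\quad\forall i. \tag{9}
$$

Here hats denote values computed deterministically to accuracy $\eta$. If the base vertex is $(y,t)$, we call $y$ the *position* of the witness. By P.2 and Lemma 2, every witness satisfies

$$
G(x,y)\ge\varepsilon/4,\quad \|h(x,y)\|_\infty<\tau,\quad |t-G(x,y)|<\tau,\quad y\text{ is }\tau\text{-stationary}. \tag{10}
$$

A set of witnesses is *$l$-separated* if their positions have pairwise distance greater than $2s_l$ in the maximum norm. Let $P_l(x)$ be the number of $l$-separated sets of at most $D$ witnesses, **including the empty set**.

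Obtain $\hat{\mathcal X}\subseteq\mathcal X$ by replacing each interval with a grid of spacing $\eta$ that starts at its left endpoint. Put $\hat f:=\sum_i\hat f_i$. Our lower-bounding problem is

$$
\min_{x\in\hat{\mathcal X}}\hat f(x)\quad\text{s.t.}\quad P_l(x)\text{ is odd},\quad l=0,\dots,k-1. \tag{LBP-par}
$$

**Lemma 5** *For every $x'\in\mathcal X$ with $\varphi(x')\le0$, problem (LBP-par) has a feasible point $x$ with $\|x-x'\|_\infty\le\eta$.*

*Proof* Choose $x\in\hat{\mathcal X}$ with $\|x-x'\|_\infty\le\eta$, and suppose that $x$ has a witness at position $y$. By (10), we have $G(x',y)\ge\varepsilon/4-\tau$ and $\|h(x',y)\|_\infty\le2\tau$. Lemma 1 then gives

$$
\varphi(x')\ge\varepsilon/4-\tau-2\Lambda^3\tau>0,
$$

a contradiction. Thus only the empty set is counted, and $P_l(x)=1$ for all $l$. □

**Lemma 6** *Let Assumption 3 hold, let $x\in\hat{\mathcal X}$ satisfy $\varphi(x)>\varepsilon$, and let $l<k$ be a gap as in Lemma 3. Then $P_l(x)$ is even.*

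*Proof* Use the notation of Lemma 3. By (2) and (10), each witness has its position within $s$ of $\mathcal Z(x)$. Two witnesses within $s$ of the same point are not $l$-separated. Every $l$-separated set therefore has at most $D$ elements, and the size restriction in $P_l$ has no effect.

By (2), we can choose a box $\mathcal Q$ of grid cubes as in Lemma 3(c). On the shell $s\le\|u-u^*\|\le R/2$, which contains $\partial\mathcal Q$, we have

$$
\|\nabla\Phi\|\ge s^\beta>\tau/(2\Lambda). \tag{11}
$$

Property P.1 gives $\deg(F,\mathcal Q,0)=1$, and P.2 verifies the hypothesis of Lemma 4. Hence the set $\mathcal W$ of alternating simplices in $\mathcal Q$ has odd cardinality. By P.2 and (11), these simplices lie in $\mathcal B_s(u^*)$. They are witnesses by Lemma 3(a), and no two of them are $l$-separated.

Now consider any witness with base vertex $u=(y,t)$ and $\|y-y^*\|_\infty\le3s$. By (10),

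$$
\|u-u^*\|\le3\Lambda(1+\Lambda)s+\tau\le R/2 .
$$

The simplex is connected and, by P.2 and (11), avoids the shell. It therefore lies in $\mathcal B_s(u^*)$ and belongs to $\mathcal W$. Consequently, every witness outside $\mathcal W$ is $l$-separated from every witness in $\mathcal W$.

An $l$-separated set thus consists of at most one element of $\mathcal W$ together with an arbitrary $l$-separated set of other witnesses. Hence $P_l(x)$ is divisible by the even number $1+|\mathcal W|$. □

The proof needs no information about the degrees of the other clusters. They may be partly cut off by (9), or lie arbitrarily close to one another.

### 3.3 Lower-bounding algorithm

**Lemma 7** *Problem (LBP-par) can be solved exactly in time $2^{O(kD^2)}\eta^{-O(kDw)}$.*

*Proof* Add $t$ to every bag. By adding $O(N)$ nodes, make the tree rooted, with an empty root bag and two children at each inner node. Assign each term, and each summand of (3), to one node whose bag contains its variables. Order the coordinates of $y$ by a postorder traversal of their topmost nodes, breaking ties arbitrarily.

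*Configurations.* The product $\prod_lP_l(x)$ counts *configurations*. A configuration consists, for each $l$, of a number $d_l\le D$ and a list of $d_l$ witnesses that are $l$-separated and sorted lexicographically by position.

Encode each listed simplex by giving the variable $u_j$ the label $((v_0)_j,\pi(j))$. We may allow arbitrary maps $\pi:\{1,\dots,n\}\to\{1,\dots,n\}$. Indeed, if $\pi$ misses $i$, then $v_{i-1}=v_i$ in (7) and (8) fails. The $j$-th coordinate of every vertex is determined by the label of $u_j$. Hence each test (9), and each contribution of a summand to (8), depends only on the labels and upper-level values in one bag.

*States.* At a node $q$, call a variable *forgotten* if it occurs below $q$ but not in the bag of $q$. Let $\xi$ assign grid values to the upper-level variables in the subtree of $q$. A partial configuration specifies the numbers $d_l$ and the labels of all $u_j$ in this subtree. It is *admissible for $\xi$* if it passes (9) for the terms assigned to the subtree and (8) for the forgotten variables. Its *state* records:

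1. the numbers $d_l$ and the labels in the bag;
2. for each listed simplex and each $u_i$ in the bag, the contributions to $F_i(v_{i-1})$ and $F_i(v_i)$ from the summands assigned to the subtree;
3. for each pair of simplices in the same list, whether a forgotten coordinate of $y$ separates them, and their lexicographic comparison on the forgotten coordinates of $y$.

Each label and each partial sum has at most $\eta^{-2}$ possible values. The number $S$ of states is therefore $2^{O(kD^2)}\eta^{-O(kDw)}$. Let $a_q(\xi)\in\mathbb F_2^S$ count the admissible partial configurations in each state, modulo two.

At an inner node, a partial configuration consists of labels on the bag and compatible partial configurations at the two children. The new tests and the new state depend only on the two child states, the labels on the bag, and $\xi|_{\rm bag}$. For the lexicographic comparisons, this follows from the postorder. Thus

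$$
a_q(\xi)=T_{q,\xi|_{\rm bag}}\big(a_{q_1}(\xi_1),a_{q_2}(\xi_2)\big), \tag{12}
$$

where $\xi_1,\xi_2$ are the restrictions of $\xi$ and $T_{q,\xi|_{\rm bag}}$ is bilinear. This map can be tabulated by enumeration, and leaves are treated by enumeration as well. At the root, $\prod_lP_l(x)\bmod2$ is a fixed linear functional of $a_{\rm root}(x)$. It is the sum over the states in which all lists are sorted and separated.

*Pruning.* Let the cost of $\xi$ be the sum of the $\hat f_i$ assigned to the subtree. Working upwards, we retain a list of assignments at each node. The candidates at a node are all compatible combinations of values on its bag with retained assignments of its children. For each value on the bag, scan the candidates in order of increasing cost. Retain a candidate if its vector $a_q$ is not in the span of those already retained for that value. At most $S(3/\eta)^{w+1}$ assignments are retained.

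We claim that every $a_q(\xi)$ is a linear combination of the vectors of retained assignments that agree with $\xi$ on the bag and cost no more than $\xi$. At leaves, this follows from the scan. At an inner node, expand both arguments of (12) by induction. The assignments that appear agree with $\xi$ on the child bags, which contain all variables shared with the rest of the tree. They therefore combine with $\xi|_{\rm bag}$ to candidates that cost no more than $\xi$. The vector of each candidate is in turn spanned by those of retained candidates of no greater cost. This proves the claim.

If $x$ is optimal in (LBP-par), the root functional is nonzero on $a_{\rm root}(x)$. By the claim, it is nonzero on some retained assignment of no greater cost. Hence the cheapest retained assignment on which the functional is nonzero is optimal. If there is none, the problem is infeasible. The total work is polynomial in $N$, $S$ and $\eta^{-w}$. □

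> **Algorithm 1**
>
> 1. Compute the parameters (1).
> 2. Solve (LBP-par) by Lemma 7.
> 3. If it is infeasible, report that $\varphi>0$ on $\mathcal X$.
> 4. Otherwise, return its solution $\hat x$ and the lower bound $f(\hat x)-\varepsilon$.

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 1 with $k=D$ runs in time $\Lambda^{c(\alpha,D)w}$, where $c(\alpha,D)=O(\beta^2D^2b^D)$. A report that $\varphi>0$ on $\mathcal X$ is correct, and a returned point satisfies $f(\hat x)\le\underline f+\varepsilon$. If Assumption 3 also holds, then a returned point satisfies $\varphi(\hat x)\le\varepsilon$, so the output is an $\varepsilon$-solution.*

*Proof* The running time follows from Lemma 7 and $\eta=\Lambda^{-3\beta(\beta+8)b^D}$.

Let $\varphi(x')\le0$. By Lemma 5, problem (LBP-par) has a feasible point $x$ with $\|x-x'\|_\infty\le\eta$. The algorithm therefore returns a point, and

$$
f(\hat x)\le f(x)+2\Lambda\eta\le f(x')+2\Lambda\eta+\Lambda^3\eta\le f(x')+\varepsilon .
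$$

Under Assumption 3, suppose that $\varphi(\hat x)>\varepsilon$. Lemma 3 provides a gap $l<D$, and Lemma 6 shows that $P_l(\hat x)$ is even. This contradicts the feasibility of $\hat x$ in (LBP-par). □

**Remark 1** The lower bound remains valid if $D$, $\alpha$ and $\kappa$ are guessed incorrectly. A single lower-level solve at $\hat x$ checks the other half of the guarantee.

**Remark 2** Feasible points can be obtained by restricting the right-hand side, as in [5]. Apply the algorithm to the functions $G_j+2\varepsilon$, provided that the shifted problem satisfies the assumptions. A returned point has $\varphi(\hat x)\le-\varepsilon$ and is thus feasible in (GSIP). Its objective value is at most $\inf\{f(x)\mid\varphi(x)\le-2\varepsilon\}+\varepsilon$.

## 4 Specializations

### 4.1 Square systems with finitely many solutions

For square systems, Assumption 3 follows from a bound on the number of solutions, and one length scale suffices. The number of solutions may vary with $x$ and may be zero.

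**Theorem 2** *Let Assumptions 1 and 2 hold, and let $h$ have $n_y$ components. Suppose that for each $x\in\mathcal X$ at most $D$ points $y\in\bar{\mathcal Y}$ satisfy $h(x,y)=0$ and $G(x,y)\ge-\varepsilon$. Then an $\varepsilon$-solution can be computed in time $2^{O(D^2)}\Lambda_0^{O(Dw)}$.*

*Proof* Let $\mathcal Z(x)$ be the set of these solutions, or $\{0\}$ if there are none. For $\delta\le\Lambda_0^{-5}$, Lemma 1 places each $\delta$-stationary point within $\Lambda_0^2\delta$ of a solution with $G\ge-\Lambda_0^3\delta\ge-\varepsilon$. For larger $\delta$, the diameter of $\bar{\mathcal Y}$ is at most $\Lambda_0^6\delta$. Hence Assumption 3 holds with $\alpha=1$ and $\kappa=\Lambda=\Lambda_0^6$.

Let $y^*$ be as in Lemma 3, and let $z$ be another solution, at distance $d>0$. Since the Jacobian is square, Assumption 2 and Taylor's formula give

$$
0=\|h(x,z)\|\ge d/\Lambda-\tfrac12\Lambda^{3/2}d^2 .
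$$

Thus $d\ge2\Lambda^{-5/2}>r_0$, and $l=0$ is always a gap. The proof of Theorem 1 now applies with $k=1$, for which $\eta=\Lambda_0^{-O(1)}$. Lemma 7 gives the running time. □

### 4.2 Convex lower levels

With tie-breaking, convex lower levels fall under the case $D=1$, however underdetermined the equality constraints are. Thus $D$ can be read as a measure of nonconvexity.

**Proposition 1** *Let Assumptions 1 and 2 hold, let $h$ be affine in $y$, and let all $G_j$ be concave in $y$. For $\theta=\varepsilon/(2n_y)$, Assumption 3 holds with $D=1$, $\alpha=1/2$ and $\kappa=\Lambda_0^4$.*

*Proof* Let $\mathcal Z(x)$ consist of the unique solution $y^*$ of (LLP), or of $0$ if (LLP) is infeasible. For $\delta>\Lambda_0^{-5}$, the claimed bound exceeds the diameter of $\bar{\mathcal Y}$.

Otherwise, let $y$ be $\delta$-stationary with multipliers $\nu,\lambda$. Lemma 1 shows that (LLP) is feasible; let $v$ be its optimal value. Assumption 2 gives $\|\lambda\|\le2\Lambda_0^2$. The function

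$$
\ell:=\sum_j\nu_jG_j-\tfrac\theta2\|\cdot\|^2+\lambda^Th
$$

is $\theta$-strongly concave, with $\|\nabla\ell(y)\|\le\delta$ and $\ell(y^*)\ge v$. By Lemma 1,

$$
\ell(y)\le v+(2\Lambda_0^3+1+2\Lambda_0^{5/2})\delta .
$$

Therefore

$$
\tfrac\theta2\|y-y^*\|^2\le\ell(y)-\ell(y^*)+\delta\|y-y^*\|\le\Lambda_0^4\delta .
$$

Since $\theta\ge\Lambda_0^{-3}$, the claim follows. □

### 4.3 Robustness of AC power flow

The application in [1] seeks the smallest change of the loads that leaves no safe grid state. It uses a relaxation of the power-flow equations, so it verifies only a necessary condition for physical robustness. Sufficient conditions for the exact equations have been obtained from degree theory [21] and from convex restrictions [22]. Theorem 1 gives a two-sided guarantee.

Let $x$ be the vector of loads, and let $f(x)$ be its squared distance from the nominal loads. Let $y$ contain the bus voltages in rectangular coordinates with the reference angle fixed, the two global imbalance variables, and a bounded number of controls per bus. Scale all variables to the host sets. Let $h=0$ be the exact AC balance equations, and let the $G_j$ be the slacks of the voltage, line, generator and control limits. Then $\varphi(x)$ is the largest safety margin of an exact grid state.

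**Corollary 1** *Fix $D$, $\alpha$, and bounds on the treewidth and the maximum degree of the grid. If the model satisfies Assumptions 2 and 3, then one of the following can be obtained in time polynomial in $\Lambda$.*

*(a) A certificate that every load in $\mathcal X$ admits an exact AC state with positive safety margin.*

*(b) A load $\hat x$ at which no exact AC state has margin greater than $\varepsilon$, such that every $x\in\mathcal X$ with $f(x)<f(\hat x)-\varepsilon$ admits an exact AC state with positive margin.*

*Proof* Take a tree decomposition of the grid of bounded width. In each bag, replace every bus by the variables of that bus and its neighbors, and add the two global variables. The bags containing a given variable remain connected, because the subtrees of adjacent buses intersect. This yields a decomposition of bounded width as in Assumption 1. Apply Theorem 1. □

We do not claim that Assumptions 2 and 3 hold with small constants for every grid.

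## 5 Lower bounds on the running time

The exponential time hypothesis (ETH) states that, for some $\sigma>0$, 3-SAT with $n_0$ variables cannot be solved in time $O(2^{\sigma n_0})$ [23].

**Theorem 3** *Consider instances that satisfy the hypotheses of Theorem 2.*

*(a) Under ETH, there is a constant $c>0$ such that, for every fixed $D\ge1$ and $w\ge8$, no algorithm computes $\varepsilon$-solutions in time $O(\Lambda_0^{cDw})$.*

*(b) Computing an $\varepsilon$-solution is NP-hard for $w=8$ and unrestricted $D$, and also for $D=1$ and unrestricted $w$. In both cases, $\Lambda_0$ can be taken polynomial in $N$.*

*Proof* Take a 3-CNF formula with $n_0$ variables and $E=O(n_0^3)$ occurrences of literals, numbered clause by clause. For an integer $p\ge1$, distribute the variables among $Dp$ blocks $(d,i)$, where $d\le D$ and $i\le p$. Each block has at most $B:=\lceil n_0/(Dp)\rceil$ variables. Encode its truth assignments by the elements of

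$$
\Gamma:=2^{-B-1}\{0,\dots,2^B-1\}.
$$

*Upper level.* There is a variable $x_{d,i}\in\Gamma$ for each block and a variable $x_e\in\Gamma$ for each occurrence $e$. The latter is a claimed copy of the block $(d(e),i(e))$ that contains the variable of $e$. Each clause contributes one term to $f$. This term is zero if one of its literals is true according to the corresponding $x_e$, and one otherwise.

*Lower level.* Define $H(a):=\sin(2\pi Da)/(2\pi D)$ on $[1/(2D),1/2]$, and extend it by the tangent lines at the endpoints. Its zeros are $d/(2D)$ for $d=1,\dots,D$. Let $\chi_d(a):=\cos^2(\pi(Da-d/2))$ within distance $1/(2D)$ of $d/(2D)$, and let $\chi_d(a):=0$ elsewhere. The lower-level variables are $y_0$, $z_{d,i}$ and $c_e$. With $z_{0,i}:=0$ and $c_0:=0$, the equality constraints are

$$
\begin{aligned}
H(y_0)&=0,\\
z_{d,i}&=z_{d-1,i}+\chi_d(y_0)\,x_{d,i},\\
c_e&=c_{e-1}+\chi_{d(e)}(y_0)\,(x_e-z_{D,i(e)})^2/E .
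\end{aligned}
$$

Put $g:=c_E$, with no inequality constraints.

This square system has exactly $D$ solutions, all with coordinates in $[0,1/2]$. The $d$-th solution has $z_{D,i}=x_{d,i}$ and

$$
g=\frac1E\sum_{e:\ d(e)=d}(x_e-x_{d,i(e)})^2 .
$$

Set $\varepsilon:=4^{-B-1}/(2E)$. Then $\varphi(x)=0$ if all copies are correct, and $\varphi(x)\ge2\varepsilon$ otherwise. An $\varepsilon$-solution is therefore a point with correct copies. Its objective value is zero if and only if the formula is satisfiable.

*Width.* Put $y_0,z_{D,1},\dots,z_{D,p}$ into every bag of a path. For each $i$ in turn, use the bags that also contain $z_{d-1,i},z_{d,i},x_{d,i}$, for $d=1,\dots,D$. Then, for each clause with occurrences $e,e+1,e+2$, use the bag that also contains $c_{e-1},\dots,c_{e+2}$ and $x_e,x_{e+1},x_{e+2}$. The width is at most $p+7$.

*Conditioning.* If $|H(y_0)|\le\mu\le1/(20D)$, then $|H'(y_0)|\ge1/2$ and $y_0$ is within $2\mu$ of a zero. The Jacobian is block triangular with respect to $(y_0,z,c)$. Its last two diagonal blocks are difference matrices whose inverses have entries in $\{0,1\}$, and all its entries are $O(D)$. The norm of its inverse is thus polynomial in $D$, $p$ and $E$. Forward substitution shows that a point with residual at most $\mu$ is within $\mu\cdot\operatorname{poly}(D,p,E)$ of an exact solution. Hence Assumption 2 holds with $1/\mu$ polynomial in $D$, $p$ and $E$.

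The clause terms are $2^{B+1}$-Lipschitz on $\mathcal X$. Altogether, $\Lambda_0\le(2^Bn_0Dp)^C$ for an absolute constant $C$.

For (a), take $p=w-7\ge w/8$. For fixed $D$ and $w$, running time $O(\Lambda_0^{cDw})$ would solve 3-SAT in time $2^{8Ccn_0}\operatorname{poly}(n_0)$. The lists $\Gamma$ need not be written out, since each entry can be generated on demand in polynomial time. This contradicts ETH if $c<\sigma/(8C)$. For (b), take $(D,p)=(n_0,1)$ or $(D,p)=(1,n_0)$, so that $B=1$. □

## 6 Conclusion

Under a uniform full-rank condition, generalized semi-infinite programs of bounded treewidth with a bounded number of violating stationary points, in the sense of Assumption 3, can be approximated in time polynomial in their size and conditioning. Neither convexity, nor uniqueness, nor a partition into dependent and independent variables is required. For square systems, the optimal exponent under ETH is, up to a constant factor, the product of the treewidth and the number of solutions.

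The grids in (1) are far too fine for computation, and we have not implemented the algorithm. A practical version would have to generate states and basis vectors adaptively. Lemma 5 is helpful in this respect, since the lower bound does not rely on the degree computation.

Two theoretical questions remain. Firstly, the exponent in Theorem 1 grows exponentially with $D$, whereas our lower bound is linear in $D$. Secondly, Assumption 3 counts saddle points as well as local maximizers, and we do not know whether a bound on the latter alone suffices.
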